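# Bracketing a Convex Minimum in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Three function values can bracket the minimum of a convex function of one variable. Orseau and Hutter showed that five points determine its *optimality region* $\Delta$, the set of all positions of the minimum that the data allow. We ask how many function values it takes to make $\Delta$ bounded in $\mathbb R^d$.

For every positive definite quadratic we find the exact answer: $3$ on the line, $6$ in the plane, and $\frac{(d+1)(d+2)}2+1$ for all $d\ge3$. The last number is enough for every $C^2$ convex function with bounded level sets, so for $d\geq 3$ quadratics are the hardest of these functions to bracket.

We also show that every smooth and strongly convex function with condition number $o(d^2/\ln^2d)$ needs at least $(\frac14-o(1))d^2$ values before any finite lower bound on its minimum follows from convexity. This range is optimal up to the logarithm, since at condition number $16d^2+1$ there is a function for which $O(d)$ values suffice.

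The lower bounds hold for each function separately, even if the points are chosen with full knowledge of the function.

## 1 Introduction

We consider the problem of proving, from function values and convexity alone, where the minimum of a function lies.

In one dimension, Orseau and Hutter (2023) base their line searches on the optimality region $\Delta(P)$ of the evaluated points $P$. Its projections, the $x^*$-gap and the $y^*$-gap, select the next query and decide when to stop. On an unbounded domain, such a stopping rule is available only once the minimum has been bracketed. On the line this takes three well-placed points.

General functions of several variables have no analogous bracket (Press et al., 2007, Section 10.5). Convex functions do. If $f$ is differentiable and has bounded level sets, there are $d+1$ points whose gradients positively span $\mathbb R^d$. Each gradient can be enclosed to any accuracy with $d+2$ values, so $(d+1)(d+2)$ values make $\Delta(P)$ bounded. However, one value can constrain the slopes at many points at once, and it is not clear that the true number is even superlinear in $d$.

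We determine this number. Let $D=(d+1)(d+2)/2$. We construct a bracket with $D+1$ points for every $C^2$ convex function with bounded level sets (Theorem 4). We then show that for $d\ge3$ no positive definite quadratic has a smaller one (Theorems 7 and 8). A dimension count rules out fewer than $D$ points. Ruling out exactly $D$ points takes a topological argument: such a bracket would give a triangle-free graph with $D-1$ vertices and chromatic number greater than $d$. In the plane this graph is the pentagon, and in higher dimensions there is none.

A quadratic cost is not special to quadratic functions. It holds for every function whose condition number is somewhat below $d^2$, and it can fail at condition number of order $d^2$ (Theorems 11 and 12). If the $x^*$-gap is to be made arbitrarily small, it holds at every nondegenerate minimum, whatever the conditioning (Theorem 13).

The closest earlier work is that of Larson et al. (2021). They build a lower model of a multivariate convex function from secants that are valid on cones, and show that $d+2$ points make this model finite at every $x$. We use the same cones, but ask when the model rises in every direction. Basu et al. (2017) study the size of optimality certificates made of subgradients, and Bachoc et al. (2021) study certificates made of function values for Lipschitz functions.

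Nearly quadratic lower bounds for *finding* an approximate minimizer from exact values were recently proved by Kerger (2026) for deterministic algorithms and by Zhang et al. (2026) for randomized ones; see also Dorn et al. (2026). These are worst-case bounds over a class of functions. They give no bound for a fixed function, on which an algorithm may be lucky. To the best of our knowledge, no superlinear lower bound on the size of a bracket was known.

## 2 Notation and Background

Let $f:\mathbb R^d\to\mathbb R$ be convex with bounded level sets, let $x^*$ be a minimizer, and let $y^*=f(x^*)$. Superscripts index points, subscripts on vectors index coordinates, and $\|\cdot\|$ is the Euclidean norm. The space of polynomials of degree at most $2$ has dimension $D=(d+1)(d+2)/2$.

Let $P$ be a set of $n$ points $p^i=(x^i,y^i)$ on the graph of $f$. We write $(x^{\rm low},y^{\rm low})$ for a lowest point and $K(P)$ for the convex hull of the $x^i$. An *interpolant* is a convex function $g:\mathbb R^d\to\mathbb R$ with $g(x^i)=y^i$ for all $i$. The *optimality region* is
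$$\Delta(P)=\{(x,y)\mid g(x)=y=\min g\ \text{ for some interpolant } g\}.$$
Its projections $\Delta^x(P)$ and $\Delta^y(P)$ are the $x^*$-gap and the $y^*$-gap. Adding points can only shrink $\Delta(P)$. We call $P$ a **bracket** if $\Delta(P)$ is bounded.

The admissible slopes at $p^i$, and the outer normals of $K(P)$ at $x^i$, are
$$S_i=\{s\mid y^i+\langle s,x^j-x^i\rangle\le y^j\ \ \forall j\},\qquad N_i=\{\nu\mid\langle\nu,x^j-x^i\rangle\le0\ \ \forall j\}.$$
Note that $S_i\neq\emptyset$ and $S_i+N_i=S_i$. Define the lower model
$$L(x)=\max_i\ \inf_{s\in S_i}\big(y^i+\langle s,x-x^i\rangle\big)\in[-\infty,\infty).$$

If $f$ is $m$-strongly convex and $M$-smooth, its condition number is $\kappa=M/m$, and (Nesterov, 2004, Section 2.1)
$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\max\Big\{\frac m2\|x'-x\|^2,\ \frac1{2M}\|\nabla f(x')-\nabla f(x)\|^2\Big\}.\tag{1}$$

We use four further classical results.

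- **KKM lemma** (Knaster et al., 1929). Let $B_1,B_2,B_3$ be closed subsets of the triangle $\Omega=\{\omega\in\mathbb R^3_{\ge0}\mid\sum_k\omega_k=1\}$. If every $\omega\in\Omega$ lies in some $B_k$ with $\omega_k>0$, then the three sets have a common point.
- **Lusternik–Schnirelmann theorem** (see Matoušek, 2003). If $d$ closed sets cover the unit sphere of $\mathbb R^d$, one of them contains two antipodal points.
- **Brooks' theorem** (Brooks, 1941). A connected graph that is neither complete nor an odd cycle has chromatic number at most its maximum degree.
- **$\varepsilon$-net theorem** (Blumer et al., 1989). For fixed $\varepsilon>0$, every finite $X\subset\mathbb R^d$ has a subset of size $O(d)$ that meets every half-space containing at least $\varepsilon|X|$ points of $X$.

## 3 Brackets for multivariate convex functions

We first describe $\Delta(P)$ and construct brackets. Thereafter we prove lower bounds, for quadratics and then for other functions.

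### 3.1 The optimality region

**Lemma 1 (Optimality region).** We have $\Delta(P)=\{(x,y)\mid L(x)\le y\le y^{\rm low}\}$. Moreover, let $u\ne0$ and let $s^i\in S_i$ for each $i$. If $\langle s^i,u\rangle\le0$ for all $i$, then $\Delta^x(P)$ is unbounded. If all these inequalities are strict, then $\Delta^y(P)$ is unbounded too.

*Proof.* A subgradient of an interpolant $g$ at $x^i$ lies in $S_i$, so $g\ge L$. Also $\min g\le y^{\rm low}$. This gives one inclusion.

Conversely, let $L(x)\le y\le y^{\rm low}$. A linear function that is bounded below on a polyhedron attains its infimum. So for each $i$ there is an affine function $\ell_i$ through $p^i$, with slope in $S_i$, such that $\ell_i(x)\le y$. Then $\max\{y,\ell_1,\dots,\ell_n\}$ is an interpolant that takes its minimum value $y$ at $x$.

The remaining claims follow from $L(x^{\rm low}+tu)\le y^{\rm low}+t\max_i\langle s^i,u\rangle$ for $t\ge0$. ∎

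In particular, both gaps are unbounded if the $x^i$ lie in a hyperplane: take $u$ normal to it, and subtract a large multiple of $u$ from each slope.

### 3.2 $D+1$ points are enough

We add one dimension at a time. The induction needs a robust form of bracket, with one spare point that can be moved into the new dimension.

For any finite family of points $p^i\in\mathbb R^d\times\mathbb R$, let $T_i$ be the convex cone generated by $(0,-1)$ and the vectors $p^i-p^j$. Every $(v,r)\in T_i$ satisfies $\langle s,v\rangle\ge r$ for all $s\in S_i$. Hence, for points on a convex graph,
$$(x,y)-p^i\in\operatorname{int}T_i\quad\Longrightarrow\quad L(x)>y.\tag{2}$$

We say that $p^i$ *blocks* a direction $u$ if $(u,0)\in\operatorname{int}T_i$. We call $P$ a **cage with floor $\lambda$** if there are indices $o\ne c$ such that $x^o\in\operatorname{int}K(P)$ and, for every nonzero $(u,t)\in\mathbb R^d\times[0,\infty)$,
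$$\big(u-tx^i,\ t(\lambda-y^i)\big)\in\operatorname{int}T_i\quad\text{for some } i\ne c.\tag{3}$$

**Lemma 2 (Cages).**

(i) Let $P$ be a cage with floor $\lambda$. Then so is every sufficiently small perturbation $P'$ of $P$, with the same $o$ and $c$. There is an $R$ such that, for all such $P'$ lying on a convex graph, $\Delta(P')\subseteq\{\|x\|\le R\}\times(\lambda,y^{\rm low}(P')]$.

(ii) If $o\neq c$, $x^o\in\operatorname{int}K(P)$, and every $u\ne0$ is blocked by some $p^i$ with $i\ne c$, then $P$ is a cage for some floor.

*Proof.* An interior point of a finitely generated cone lies inside a simplex whose vertices are fixed nonnegative combinations of the generators. So a fixed ball around it stays in the cone when the generators move slightly.

(i) The set of unit vectors $(u,t)$ with $t\ge0$ is compact. Hence there is a $\delta>0$ such that, for all of them and all $P'$ near $P$, some $T_i$ with $i\ne c$ contains the ball of radius $\delta$ around the vector in (3). The condition on $x^o$ is also stable, so $P'$ is a cage.

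Taking $(u,t)=(x,1)$ in (3) and using (2) gives $L(x)>\lambda$ for all $x$. For $R$ large enough and $\|x\|>R$, the vector $\big((x,y^{\rm low})-p^i\big)/\|x\|$ is within $\delta/2$ of $(x/\|x\|,0)$ for every $i$. It therefore lies in $\operatorname{int}T_i$ for some $i\ne c$, and $L(x)>y^{\rm low}$. Now apply Lemma 1.

(ii) The case $t=0$ of (3) is the hypothesis, so take $(u,t)=(x,1)$. The last argument used only the case $t=0$, and it gives (3) for all $\|x\|>R$ and $\lambda\le y^{\rm low}$. The vectors $x^o-x^j$ positively span $\mathbb R^d$, so $(0,-1)\in\operatorname{int}T_o$. Thus (3) holds with $i=o$ for all $\|x\|\le R$ once $\lambda$ is low enough. ∎

**Lemma 3 (Adding a dimension).** Let $d\ge2$ and $H=\{x\mid x_d=0\}$. Let $Q$ be a cage with floor $\lambda$ on the graph of $f|_H$. Suppose that $f$ is differentiable at a point $a$ with
$$a_d>0,\qquad f(a)<\lambda,\qquad\nabla f(a)=\gamma e_d\ \text{ for some }\gamma>0.$$
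Then the graph of $f$ contains a cage with $|Q|+d+1$ points.

*Proof.* Add the point $p^a=(a,f(a))$, and replace $p^c$ by the point $\tilde p$ of the graph above $x^c-he_d$, where $h>0$. The segment from $\tilde p$ to $p^a$ crosses $H\times\mathbb R$ at a point $p'$, which tends to $p^c$ as $h\to0$. By Lemma 2(i) we can fix $h$ so that the family $Q'$, obtained from $Q$ by replacing $p^c$ with $p'$, is a cage with floor $\lambda$ in $H\times\mathbb R$.

Write $T'_i$ for the cones of $Q'$ and $T_i$ for those of the new set. Let $i\ne c$ be an index of $Q$. The vector $p^i-p'$ is a convex combination of $p^i-\tilde p$ and $p^i-p^a$, so $T_i'\subseteq T_i$. These two vectors point to opposite sides of $H\times\mathbb R$. Hence the interior of $T_i'$ in $H\times\mathbb R$ lies in $\operatorname{int}T_i$.

*Directions $v\neq0$ with $v_d\le0$.* Write $v=u-ta$ with $u\in H$ and $t\ge0$, and take $i$ from (3) for $Q'$. Then
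$$(v,0)=\big(u-tx^i,\ t(\lambda-y^i)\big)+t\,(p^i-p^a)+t\big(\lambda-f(a)\big)(0,-1).$$
The first term is in $\operatorname{int}T_i$ and the others are in $T_i$, so $p^i$ blocks $v$. Blocking is an open condition. By compactness there is a $\theta>0$ such that these points block every unit vector with $v_d<\theta$.

*Unit directions with $v_d\ge\theta$.* Let $w^1,\dots,w^d$ be the vertices of a simplex in $H$ whose relative interior contains $\{w\in H\mid\|w\|\le1/\theta\}$. Add the $d$ points of the graph above
$$b^j=a-\eta\,(w^j+e_d).$$
This only enlarges the cones. Since $f(b^j)=f(a)-\eta\gamma+o(\eta)$, we can fix $\eta\in(0,a_d)$ with $f(b^j)<f(a)$ for all $j$.

Each remaining direction has the form $v=\sum_j\mu_j(a-b^j)$ with all $\mu_j>0$. Then $\mu_0=\sum_j\mu_j(f(a)-f(b^j))$ is positive, and
$$(v,0)=\sum_{j=1}^d\mu_j\big(a-b^j,\ f(a)-f(b^j)\big)+\mu_0(0,-1).$$
This is a strictly positive combination of $d+1$ linearly independent generators of $T_a$, so $p^a$ blocks $v$.

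Finally, $x^o$ is in the relative interior of $K(Q')$. The new hull contains $K(Q')$ and points on both sides of $H$, so $x^o$ is interior to it. Apply Lemma 2(ii), with the point above $b^1$ as the new spare point $c$. ∎

**Theorem 4 ($D+1$ points are enough).**

(a) If $f$ is $C^2$, its graph contains a cage, and hence a bracket, with $D+1$ points.

(b) If $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is positive definite, there are such cages with floor arbitrarily close to $y^*$ and with $\Delta(P)$ in any given neighbourhood of $(x^*,y^*)$.

*Proof.* First, (a) implies (b) in the same dimension. Take a cage for $f_0(x)=\frac12\langle x,\nabla^2f(x^*)x\rangle$. As $\varepsilon\to0$, the functions $f_\varepsilon(x)=(f(x^*+\varepsilon x)-y^*)/\varepsilon^2$ tend to $f_0$ pointwise. By Lemma 2(i), for small $\varepsilon$ the same $x^i$ give a cage for $f_\varepsilon$, with $\lambda$ and $R$ independent of $\varepsilon$. Its image under $(x,y)\mapsto(x^*+\varepsilon x,\,y^*+\varepsilon^2y)$ is the required cage for $f$.

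We prove (a) by induction on $d$. For $d=1$, take $x^c=x^*$, any $x^o\ne x^*$, and one point with value above $y^*$ on each side of this pair. The outer points block both directions, so Lemma 2(ii) gives a cage with $4=D+1$ points.

Let $d\ge2$. Bounded level sets imply $f(x)\ge\alpha\|x\|-\beta$ for some $\alpha>0$ and $\beta$. So $f-\langle s,\cdot\rangle$ has a minimizer $a(s)$ whenever $\|s\|<\alpha$, and $\nabla f(a(s))=s$. These minimizers stay bounded as $s\to0$, whence $f(a(s))\to y^*$.

By Sard's theorem, $\nabla f$ has a regular value $s$ with $0<\|s\|<\alpha$. At $z=a(s)$ the Hessian is positive definite and $f(z)>y^*$. After a rigid change of coordinates, $z=0$ and $s$ is a negative multiple of $e_d$. Then $z$ is a nondegenerate minimizer of $f|_H$.

Take $a=a(\gamma e_d)$, with $\gamma>0$ so small that $f(a)<f(z)$. Convexity gives $\langle s,a\rangle<0$, that is, $a_d>0$. By (b) in dimension $d-1$, the function $f|_H$ has a cage with $d(d+1)/2+1$ points and floor above $f(a)$. Lemma 3 adds $d+1$ points, for a total of $D+1$. ∎

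**Example 5 (The pentagon).** The spare point plays no role in the proof that $\Delta(P)$ is bounded: it is enough that some point is interior and that every direction is blocked. Take $f(x)=\|x\|^2$. For $d=1$, the points above $-1,0,1$ form a bracket.

For $d=2$, take the origin and the vertices of a regular pentagon centred there. At a vertex $x^i$, the vectors $x^i-x^j$ generate an angle of $108^\circ$ around $x^i$. The origin is lower than $p^i$ and no point is higher, so $p^i$ blocks every direction strictly inside this angle. The five open angles are spaced by $72^\circ$ and cover all directions. Thus $D$ points suffice for $d\le2$.

**Remark 6 (Nonsmooth functions).** Without smoothness, $2d(d+2)$ points still suffice. The gradients at points of differentiability positively span $\mathbb R^d$, since otherwise $f$ would be nonincreasing in some direction. By Steinitz's theorem, at most $2d$ of them already do. Surround each corresponding point by a small simplex. This confines its set $S_i$ to a small neighbourhood of the gradient, so $L(x)\ge\alpha\|x\|-\beta$ for some $\alpha>0$ and $\beta$.

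### 3.3 Quadratics need $D+1$ points

In this section $f$ is a positive definite quadratic. We deform it, subject to the data, until its Hessian becomes singular, as in rank reduction for semidefinite programs (Barvinok, 1995; Pataki, 1998). We repeatedly use the following observation.

$(\ast)$ If a polynomial $g$ of degree at most $2$ has a singular Hessian, then $\langle\nabla g(x),u\rangle$ does not depend on $x$ for $u$ in the kernel. Hence some $u\ne0$ satisfies $\langle\nabla g(x),u\rangle\le0$ for all $x$.

**Theorem 7 (Fewer than $D$ points).**

(a) If a nonzero polynomial $q$ of degree at most $2$ vanishes at all the $x^i$, then $\Delta^x(P)$ is unbounded. In particular, this holds whenever $n<D$.

(b) If $n\le d(d+1)/2$, then $\Delta^y(P)$ is unbounded as well.

*Proof.* We may assume that the $x^i$ do not lie in a hyperplane.

(a) The Hessian of $q$ is then nonzero, so for some $t\in\mathbb R$ the polynomial $g=f+tq$ is convex with a singular Hessian. It is an interpolant, so $\nabla g(x^i)\in S_i$. Apply $(\ast)$ and Lemma 1.

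(b) Let $\mathcal A$ be the affine space of Hessians of the polynomials of degree at most $2$ that match the data. The Hessian determines such a polynomial, so $\dim\mathcal A\ge D-n\ge d+1$. Let $\Pi\subseteq\mathcal A$ be the polyhedron defined by
$$\langle x^j-x^i,\,A(x^j-x^i)\rangle\ge0\qquad(i\ne j).$$
Let $\Pi^\circ$ be the subset where all these inequalities are strict. It contains $\nabla^2f$, and its closure is $\Pi$.

Suppose that every matrix in $\Pi^\circ$ is positive definite. Then $\Pi$ consists of positive semidefinite matrices. It therefore contains no line, and so has at least $\dim\mathcal A\ge d+1$ facets. On each facet one inequality is tight, so the matrices there are singular. Thus the determinant, a nonzero polynomial of degree at most $d$ on $\mathcal A$, vanishes on $d+1$ distinct hyperplanes. This is impossible.

Since $\Pi^\circ$ is convex, it must contain a singular positive semidefinite matrix. Let $g$ be the corresponding interpolant. The strict inequalities say that $\nabla g(x^i)\in\operatorname{int}S_i$. Take $u$ from $(\ast)$, and apply Lemma 1 with $s^i=\nabla g(x^i)-\varepsilon u$ for a small $\varepsilon>0$. ∎

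The next proof bounds a chromatic number topologically, an idea that goes back to Lovász (1978).

**Theorem 8 (Exactly $D$ points).** If $d\ge3$, then $f$ has no bracket with $D$ points.

*Proof.* Suppose that $P$ is such a bracket, and write $K=K(P)$. By Theorem 7(a), $K$ has nonempty interior, and evaluation at the $x^i$ is a bijection from the polynomials of degree at most $2$ to $\mathbb R^D$. Let $q_j$ be the polynomial that equals $1$ at $x^j$ and $0$ at the other points. Let $c$ be the index of a lowest point, so that $0\in S_c$, and put $\varphi=-q_c$.

*Step 1: $\varphi$ is convex.* Otherwise, for some $t>0$, the polynomial $g=f+t\varphi$ is convex with a singular Hessian. We have $g(x^j)\le y^j$ for all $j$, with equality for $j\ne c$. So $\nabla g(x^i)\in S_i$ for $i\ne c$. Taking $s^c=0$, observation $(\ast)$ and Lemma 1 contradict boundedness.

*Step 2: a covering of the directions.* Note the following fact.

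$(\ast\ast)$ If a convex polynomial $g$ is nonpositive on $K$, negative somewhere, and zero at $x^i$, then $\nabla g(x^i)\in N_i\setminus\{0\}$.

Applied to $\varphi$, it gives $N_i\ne\{0\}$ for $i\ne c$. If $z\in\operatorname{int}K$ and $\nu\in N_i\setminus\{0\}$, then $\langle\nu,z-x^i\rangle<0$, so the $i$-th term of $L(z)$ is $-\infty$. Since $\Delta^y(P)$ is bounded, we must have $N_c=\{0\}$, that is, $x^c\in\operatorname{int}K$.

For $i\ne c$, define the open cone
$$U_i=\{u\mid\langle\nu,u\rangle>0\ \text{ for all }\nu\in N_i\setminus\{0\}\}.$$
These cones cover $\mathbb R^d\setminus\{0\}$. Indeed, suppose that $u\ne0$ lies in none of them, and choose $\nu^i\in N_i\setminus\{0\}$ with $\langle\nu^i,u\rangle\le0$. For $t\ge0$ we get $\langle\nu^i,x^c+tu-x^i\rangle<0$, so every term of $L(x^c+tu)$ with $i\ne c$ is $-\infty$. The term with $i=c$ is at most $y^{\rm low}$. Then $\Delta^x(P)$ contains a ray, a contradiction.

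By $(\ast)$ and $(\ast\ast)$, this covering also forces the Hessian of $\varphi$ to be positive definite.

*Step 3: a triangle-free graph.* Let $G$ be the graph on the $D-1$ indices other than $c$ in which $i$ and $j$ are adjacent if $N_i\cap(-N_j)\ne\{0\}$. It has no loops because $K$ has nonempty interior. If $i$ and $j$ are adjacent, then $U_i\cap U_j=\emptyset$.

Suppose that the indices $1,2,3$ form a triangle in $G$. For $\omega\in\Omega$, define
$$g_\omega=\tau(\omega)\,\varphi-\omega_1q_1-\omega_2q_2-\omega_3q_3,$$
where $\tau(\omega)$ is the unique real number that makes the Hessian positive semidefinite and singular. It is the largest eigenvalue of $\sum_k\omega_k\nabla^2q_k$ relative to $\nabla^2\varphi$, so it is continuous in $\omega$. Let
$$W(\omega)=\{u\mid\|u\|=1,\ \ \nabla^2g_\omega\,u=0,\ \ \langle\nabla g_\omega(0),u\rangle\le0\}.$$
This is the unit sphere, or a closed hemisphere, of a nonzero subspace. Hence it is nonempty and has at most two connected components.

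The convex polynomial $g_\omega$ equals $-\omega_k$ at $x^k$ for $k=1,2,3$, and it vanishes at the remaining $x^j$ with $j\ne c$. Since $x^c$ is interior, $g_\omega\le0$ on $K$. By $(\ast)$ and $(\ast\ast)$, the set $W(\omega)$ misses $U_j$ whenever $g_\omega(x^j)=0$. Step 2 therefore gives
$$W(\omega)\subseteq\bigcup_{k:\ \omega_k>0}U_k.\tag{4}$$

Let $B_k=\{\omega\mid W(\omega)\cap U_k\ne\emptyset\}$. The cones $U_1,U_2,U_3$ are pairwise disjoint. So by (4), $B_1$ is the projection of the compact set $\{(\omega,u)\mid u\in W(\omega)\setminus(U_2\cup U_3)\}$. Thus $B_1$ is closed, and so are $B_2$ and $B_3$.

By (4) and the KKM lemma, some $W(\omega)$ meets all three of the disjoint open sets that cover it. It then has at least three components, a contradiction. So $G$ is triangle-free.

*Step 4: $G$ needs $d+1$ colours.* The closed cones $N_i$, $i\ne c$, cover $\mathbb R^d$. Given a colouring of the indices with $d$ colours, take the union of the cones of each colour. By the Lusternik–Schnirelmann theorem, one union contains two opposite unit vectors. So two adjacent indices have the same colour.

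*Step 5: $G$ has too few vertices.* Let $n_k$ be the least number of vertices of a triangle-free graph with chromatic number at least $k$. Then $n_3=5$, and we recall the standard bound $n_k\ge n_{k-1}+k+1$ for $k\ge4$.

By Brooks' theorem, such a graph has a vertex $v$ of degree at least $k$. Delete $v$ and its neighbours. If the rest could be coloured with $k-2$ colours, we could reuse one of them for $v$ and give a single new colour to its neighbours, which are pairwise nonadjacent. So the rest has at least $n_{k-1}$ vertices, which proves the bound.

Steps 3 and 4 now give
$$\frac{d(d+3)}2=D-1\ \ge\ n_{d+1}\ \ge\ 5+\sum_{k=4}^{d+1}(k+1)=\frac{d(d+3)}2+d-2.$$
This is false for $d\ge3$. ∎

Every positive definite quadratic becomes $\|x\|^2$ after an affine change of variables and a shift of values. Theorems 4, 7 and 8 and Example 5 thus give the exact answer.

**Corollary 9 (Size of the smallest bracket).** The smallest bracket of a positive definite quadratic on $\mathbb R^d$ has $3$ points if $d=1$, has $6$ points if $d=2$, and has
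$$\frac{(d+1)(d+2)}2+1$$
points if $d\ge3$. For $d\ge3$, this is also the worst case over all $C^2$ convex functions with bounded level sets.

For algorithms, consider the stopping convention of Orseau and Hutter: a queried point $(x,y)$ is returned only when $y-y^*\le y^{\rm tol}$ follows from convexity and the observed values. By Theorem 7(b), any such algorithm on $\mathbb R^d$ makes more than $d(d+1)/2$ queries on every positive definite quadratic. This holds on every run, with or without randomization, and for every tolerance.

### 3.4 Smooth and strongly convex functions

The proofs above use the exact algebraic form of $f$. For other functions we group the points into clusters by a Vitali covering argument, and then escape in a random direction orthogonal to one gradient from each cluster.

**Lemma 10 (Escape direction).** Let $n\ge3$ and $\Gamma\ge1$ satisfy $2\sqrt n+64\Gamma\ln d\le d$. Suppose that distinct vectors $g^1,\dots,g^n$ satisfy
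$$y^j-y^i-\langle g^i,x^j-x^i\rangle\ge\frac{\|x^j-x^i\|\,\|g^j-g^i\|}{2\Gamma}\qquad\text{for all } i,j.\tag{5}$$
Then there are $u\ne0$ and $s^i\in S_i$ such that $\langle s^i,u\rangle<0$ and $\|s^i\|\le4\max_j\|g^j\|$ for all $i$.

*Proof.* Let $k=\lceil\sqrt n\rceil\le n-1$. Let $r_i>0$ be the $k$-th smallest of the distances $\|g^j-g^i\|$, $j\ne i$. Call $j\ne i$ *close to $i$* if $\|g^j-g^i\|<r_i$. At most $k-1<\sqrt n$ indices are close to $i$.

Scan the closed balls with centre $g^i$ and radius $r_i$ by increasing radius, keeping a ball if it is disjoint from those already kept. Each ball contains at least $k+1$ of the $g^j$, so fewer than $\sqrt n$ are kept. Every ball meets a kept ball of no larger radius. Hence for each $i$ there is a kept centre $g^{a(i)}$ with $\|g^i-g^{a(i)}\|\le2r_i$.

Let $E$ be the orthogonal complement of the kept centres. Let $E_i$ be the subspace of $E$ orthogonal to $x^j-x^i$ for all $j$ close to $i$. With $\tau=\sqrt{8\ln d}$, we have
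$$\dim E_i>d-2\sqrt n\ge8\Gamma\tau^2.$$

Let $u$ be a standard Gaussian vector in $E$, and let $u^i$ be its projection on $E_i$. We claim that with positive probability, for all $i\ne j$,
$$\langle u,g^i\rangle\le2\tau r_i,\qquad\langle u^i,x^j-x^i\rangle\ge-\tau\|x^j-x^i\|,\qquad\|u^i\|^2>4\Gamma\tau^2.\tag{6}$$
There are $n^2$ conditions of the first two kinds. Since $\langle u,g^i\rangle=\langle u,g^i-g^{a(i)}\rangle$, each fails with probability at most $\frac12e^{-\tau^2/2}=\frac12d^{-4}$. By the bound $\Pr(\chi^2_l\le l/2)\le e^{-l/16}$, each of the $n$ conditions of the third kind fails with probability at most $d^{-4}$. As $n\le d^2/4$, a union bound proves the claim.

Fix $u$ satisfying (6), and set
$$s^i=g^i-\alpha_iu^i,\qquad\alpha_i=\min\Big\{\frac{r_i}{2\Gamma\tau},\ \frac{3\tau r_i}{\|u^i\|^2}\Big\}.$$
Consider the effect of replacing $g^i$ by $s^i$ on the left side of (5). If $j$ is close to $i$, it does not change. Otherwise it decreases by at most $\alpha_i\tau\|x^j-x^i\|\le r_i\|x^j-x^i\|/(2\Gamma)$, and so stays nonnegative. Hence $s^i\in S_i$.

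By (6), $\alpha_i\|u^i\|^2>2\tau r_i$. Therefore $\langle s^i,u\rangle=\langle g^i,u\rangle-\alpha_i\|u^i\|^2<0$. Finally, $\alpha_i\|u^i\|\le3\tau r_i/\|u^i\|\le\frac32r_i\le3\max_j\|g^j\|$. ∎

**Theorem 11 (Moderate condition numbers).** Let $f$ be smooth and strongly convex with condition number $\kappa$. If
$$2\sqrt n\le d-64\sqrt\kappa\,\ln d,$$
then both gaps are unbounded for every set of $n$ points on the graph of $f$. In particular, if $\kappa=o(d^2/\ln^2d)$, bounding either gap takes at least $(\frac14-o(1))d^2$ values.

*Proof.* If $n\le2$, the $x^i$ lie in a hyperplane. Otherwise take $g^i=\nabla f(x^i)$; these vectors are distinct by strong convexity. The geometric mean of the two bounds in (1) gives (5) with $\Gamma=\sqrt\kappa$. Apply Lemmas 10 and 1. ∎

The range of $\kappa$ is optimal up to the logarithmic factor.

**Theorem 12 (A bracket of linear size).** For every $d$ there is a smooth and strongly convex function on $\mathbb R^d$ with $\kappa=16d^2+1$ that has a bracket with $O(d)$ points.

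*Proof.* Let $\mu=1/(4\sqrt d)$ and
$$f(x)=\max_{\|s\|_1\le1}\Big(\langle s,x\rangle-\frac\mu2\|s\|^2\Big)+\frac\mu{2d}\|x\|^2.$$
The first term is the Moreau envelope of $\|\cdot\|_\infty$. It is nonnegative and $1/\mu$-smooth, and lies between $\|x\|_\infty-\mu/2$ and $\|x\|_\infty$. So we can take $m=\mu/d$ and $M=1/\mu+m$, which gives the stated $\kappa$. Also $\min f=f(0)=0$, and $|f(x)-1|\le\mu/2$ whenever $\|x\|_\infty=1$.

Fix a coordinate $k$, a sign $\sigma$, and a vector $z\perp e_k$. For $h$ uniform in $\{\pm1\}^d$, the variable $\langle z,h\rangle$ is symmetric and independent of $h_k$. Its second moment is $\|z\|^2$ and its fourth moment is at most $3\|z\|^4$. By the Paley–Zygmund inequality, the event
$$h_k=\sigma\quad\text{and}\quad\langle z,h\rangle\ge\|z\|/2\tag{7}$$
has probability at least $3/64$. This event is the intersection of $\{\pm1\}^d$ with a half-space. The $\varepsilon$-net theorem gives a set $X\subseteq\{\pm1\}^d$ of size $O(d)$ that contains a solution of (7) for every $k$, $\sigma$ and $z$.

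Evaluate $f$ at $0$, at all $\pm e_k$, and on $X$. Let $s$ be an admissible slope at $\sigma e_k$, and put $z=s-s_ke_k$. The constraint from the origin gives $\sigma s_k\ge f(\sigma e_k)\ge7/8$. The constraint from a point $h\in X$ satisfying (7) gives $\|z\|/2\le\mu$.

If $\|x\|_\infty=r\ge1$, choose $k$ and $\sigma$ with $\sigma x_k=r$. Then
$$L(x)\ge\tfrac78+\tfrac78(r-1)-2\mu\sqrt d\,r=\tfrac38r>0=y^{\rm low}.$$
So $\Delta^x(P)\subseteq[-1,1]^d$. The origin is interior to $K(P)$, so its admissible slopes are bounded, and $L$ is bounded below on this cube. ∎

### 3.5 Localizing a nondegenerate minimum

A badly conditioned function can thus have a bracket with few points. We now show that so few points cannot locate a nondegenerate minimizer to high accuracy.

**Theorem 13 (Small $x^*$-gaps).** Let $f$ be $C^2$ near $x^*$, with $\nabla^2f(x^*)$ positive definite. There is a $\rho>0$, depending only on $f$, such that $\Delta^x(P)$ has diameter at least $\rho$ whenever
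$$2\sqrt{n+3}\le d-128\ln d.$$
Together with Theorem 4(b), the number of values needed to make the $x^*$-gap arbitrarily small lies between $(\frac14-o(1))d^2$ and $D+1$, for every such $f$.

*Proof.* After an affine change of variables and a shift of values, $x^*=0$, $y^*=0$ and $\nabla^2f(0)=I$. Choose $R_0$ so that the eigenvalues of the Hessian lie in $[\frac23,\frac43]$ for $\|x\|\le R_0$. Points in this ball satisfy (5) with $g^i=\nabla f(x^i)$ and $\Gamma=2$.

Among the radii $R=16^{-k}R_0$, $0\le k\le n$, choose one for which no $x^i$ satisfies $R/16<\|x^i\|\le R$. Call a point *near* if $\|x^i\|\le R/16$, and *far* otherwise. By convexity,
$$f(x)\ge R\|x\|/3\qquad\text{for }\|x\|\ge R.\tag{8}$$
Add at most three near points, so that there are at least three and the origin is one of them. This can only shrink $\Delta(P)$, and now $y^{\rm low}=0$. Below, $\ell_i$ denotes the affine function through $p^i$ with slope $s^i$.

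Apply Lemma 10 to the near points alone. It gives a direction $u$ and slopes with $\langle s^i,u\rangle<0$ and $\|s^i\|\le4\cdot\frac43\cdot\frac R{16}=\frac R3$. Since $\ell_i(0)\le0$, we have $\ell_i(x)\le\langle s^i,x\rangle$. By (8), these slopes also satisfy the constraints from the far points. Moreover, $\ell_i(tu)\le0$ for all $t\ge0$.

At a far point, let $s^i$ be a subgradient of $f$. Then $\langle s^i,x^i\rangle\ge f(x^i)$, so $\|s^i\|\ge R/3$ by (8). At $z=\frac R4s^i/\|s^i\|$ we have $\ell_i(z)\le f(z)\le R^2/24$. Hence, for $\|x\|\le R/8$,
$$\ell_i(x)=\ell_i(z)+\langle s^i,x-z\rangle\le\frac{R^2}{24}-\frac R8\|s^i\|\le0.$$

Thus $L\le y^{\rm low}$ on a segment of length $R/8$ that starts at the origin in the direction $u$. By Lemma 1, this segment lies in $\Delta^x(P)$. Since $R\ge16^{-d^2}R_0$, its length is bounded below independently of $P$. ∎

The segment starts at $x^*$. The theorem therefore remains true if the search is restricted to a known bounded convex domain that has $x^*$ in its interior.

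## 4 Conclusion

In dimension $d\ge3$, bracketing the minimum of a $C^2$ convex function takes exactly $\frac{(d+1)(d+2)}2+1$ function values in the worst case, and every positive definite quadratic is a worst case. A quadratic number of values is needed for every function with condition number $o(d^2/\ln^2d)$. Any multivariate version of the $\Delta$-based stopping rule on $\mathbb R^d$ must pay this cost on such functions, however quickly it finds a good point.

Our brackets are built using knowledge of $f$, and we have not determined the cost of finding one for an unknown function. For non-quadratic functions our bounds leave the leading constant between $\frac14$ and $\frac12$, and the threshold in $\kappa$ is located only up to a factor of order $\ln^2d$.

## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $D$ | $(d+1)(d+2)/2$ |
| $P$, $p^i=(x^i,y^i)$ | the $n$ evaluated points |
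| $(x^{\rm low},y^{\rm low})$ | a lowest point of $P$ |
| $K(P)$ | convex hull of the $x^i$ |
| $\Delta(P)$, $\Delta^x(P)$, $\Delta^y(P)$ | optimality region, $x^*$-gap, $y^*$-gap |
| $S_i$, $N_i$ | admissible slopes and outer normals at $x^i$ |
| $L$ | lower model implied by $P$ |
| $T_i$ | cone generated by $(0,-1)$ and the $p^i-p^j$ |
| $\lambda$, $o$, $c$ | floor, interior point and spare point of a cage |
| $\kappa$ | condition number $M/m$ |
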